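\documentclass[10pt,a4paper]{article}
\usepackage[body={15.4cm,23.6cm},top=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Qx}{\mathbb{Q}}
\newcommand{\Gr}{\mathsf{G}}
\allowdisplaybreaks

\title{A Sharp Threshold for Risk Sensitive Portfolio Optimization\\ on Sparse Default Contagion Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study risk sensitive investment in $N$ defaultable stocks, whose dynamic programming equations form a recursion over $2^N$ default states. The stocks have independent Brownian noises and Sharpe ratios at most $\kappa$. Contagion is affine and acts along a network with in- and out-degrees at most $\Delta\ge3$. Baseline intensities lie in $[1,R]$, and one default raises the other intensities by at most $R$ in total. For risk sensitivity $\theta$ and horizon $T$, put $\beta=\theta\kappa^2/(4+2\theta)$ and $\rho=\int_0^T(e^{-t}-1/\Delta)^+dt$. We show that the worst case over these markets has a transition at $\beta=e^{-\rho R}$, up to a polynomial factor in $R$.

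Suppose there is one regime. If $\beta\le c_\Delta R^{-3}e^{-\rho R}$, optimal holdings depend exponentially weakly on distant defaults. The recursion can then be stopped at depth $O(\log(N/\varepsilon))$, and the value and an $\varepsilon$-optimal strategy are computable in time polynomial in the input length and $1/\varepsilon$. If $R$ is large and $\beta\ge R^2e^{-\rho R}$, arbitrarily distant defaults can move an optimal holding by a fixed amount, and approximating the value per stock to some fixed accuracy is NP-hard. Under randomized Gap-ETH, every polynomial-time feedback strategy then loses an amount proportional to $N$ in some markets. For the value per stock, the same threshold holds under irreducible switching among finitely many regimes.
\end{abstract}

\section{Introduction}

An investor in credit sensitive securities faces two kinds of dependence. Market coefficients move with the macroeconomic regime, and the failure of one firm makes the failure of its counterparties more likely. The second effect is commonly described by interacting default intensities, following Jarrow and Yu~\cite{JY}. Portfolio problems with contagion are solved by a backward recursion over default states, starting from the state in which every name has failed; see Jiao, Kharroubi and Pham~\cite{JKP}, Bo and Capponi~\cite{BC16}, and Sun, Wang and Yan~\cite{SWY}. For the risk sensitive criterion of Bielecki and Pliska~\cite{BP}, Bo, Liao and Yu~\cite{BLY} solve this recursion under regime-switching and prove verification theorems. Their paper is our starting point.

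These results characterize the optimal portfolio through $2^N$ equations per regime. They leave open whether it can be found for a large portfolio, and whether the position in one stock must respond to defaults throughout the market. The number of equations becomes polynomial when the names form a bounded number of exchangeable groups, as Bo and Capponi~\cite{BC17} observe. We know of no corresponding result for heterogeneous networks. The logarithmic investor is myopic, so the question concerns the joint effect of contagion and risk sensitivity.

Locality has been studied in other optimization problems on networks. Gamarnik, Goldberg and Weber~\cite{GGW} treat static decisions with random rewards. Qu, Wierman and Li~\cite{QWL} prove exponential decay for the values of local policies in discounted problems. Zhang et al.~\cite{ZQ} show that local policies are nearly optimal under weak interaction and entropy regularization. These papers give sufficient conditions. Matching thresholds for locality and computation are known for static spin systems, notably through the work of Weitz~\cite{Weitz} and Sly~\cite{Sly}. A loss of locality under a local dynamics was found for Gibbs measures by van Enter et al.~\cite{EFHR}.

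We establish such a threshold for the problem of \cite{BLY} with affine contagion on a sparse network and diagonal volatility. Let $R$ bound the total increase in intensity caused by one default, and let $\beta$ and $\rho$ be as in the abstract. There are three results.
\begin{itemize}
\item If $\beta\le c_\Delta R^{-3}e^{-\rho R}$ and the regime is constant or deterministic, the optimal portfolio is exponentially local. The first $O(\log(N/\varepsilon))$ levels of the recursion determine its solution within $\varepsilon$ in all $2^N$ states. This gives a deterministic fully polynomial algorithm (Theorem~\ref{thm:sub}).
\item If $R$ is large and $\beta\ge R^2e^{-\rho R}$, locality fails in some single-regime markets, and the value and the optimal holdings are NP-hard to approximate. Under randomized Gap-ETH, nearly optimal feedback strategies cannot be computed in polynomial time either (Theorem~\ref{thm:super}).
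\item Irreducible switching among finitely many regimes does not move the threshold for the value per stock (Theorem~\ref{thm:regime}).
\end{itemize}
Informally, $e^{\rho R}$ is the expected number of defaults that one failure can bring forward, and $\beta$ measures how much the investor minds the loss of one investment opportunity. The transition occurs when their product is about one. Contagion is strong on both sides of it, so a perturbation around independent defaults cannot locate it.

Several tools are borrowed. The subcritical proof uses an expansion over connected sets~\cite{SEHH}, truncated at logarithmic size as in \cite{HPR}. Its linear part is the classical dual of a growth process~\cite{Liggett}, and we use a moving radius as in abstract Cauchy--Kovalevskaya theory~\cite{Nirenberg}. The main new step is an estimate that controls the nonlinear terms with no loss in the exponent $\rho$. The supercritical proof builds trees that amplify the cost of an early default at this same rate. It then makes the investor's adverse scenario encode a large independent set, in the spirit of the hardness of influence maximization~\cite{KKT}. Regimes are handled by splitting wealth among strategies, as in Cover~\cite{Cover}.

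The threshold concerns the worst case over a class of markets. Our hard markets have large volatilities and the hardness constants are small. The degree of the polynomial running time depends on $\Delta$, $R$ and $T$. General covariance matrices and infinitely many regimes, both allowed in \cite{BLY}, are not covered.

Section~\ref{sec:model} specifies the market, and Section~\ref{sec:opt} gives the control problem and its equations. Section~\ref{sec:main} contains the three theorems. Two auxiliary estimates are proved in Appendix~\ref{app}.

\section{The Model}\label{sec:model}

Fix $T>0$, an integer $\Delta\ge3$, and numbers $R\ge1$ and $\kappa>0$. The market consists of a money market account and $N$ stocks. Its filtration is generated by a regime process $Y$, a default indicator $Z$, and an $N$-dimensional Brownian motion $W$ independent of $(Y,Z)$.

\subsection{Regime-Switching Process}

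The process $Y$ is an irreducible Markov chain on a finite set $D$, with generator $Q$. A \emph{regime path} is a right-continuous step function $\omega:[0,T]\to D$. The \emph{market along $\omega$} is obtained by replacing $Y$ with $\omega$. A single-regime market is the case $|D|=1$.

\subsection{Credit Risk Model}

The names $1,\dots,N$ are the vertices of a directed graph without loops, whose in-degrees and out-degrees are at most $\Delta$. Distance and connectedness refer to the underlying undirected graph.

For $z\in\mathcal S=\{0,1\}^N$, the equality $z_k=1$ means that $k$ has defaulted. We write $y_k=1-z_k$, and $z^k$ denotes $z$ with its $k$-th entry set to one. Given $Y$, the process $Z$ is a Markov chain in which a surviving name $k$ defaults at rate $\lambda_k(Y(t),Z(t))$, where
\[
\lambda_k(i,z)=a_k(i)+\sum_jw_{jk}(i)z_j .
\]
We impose the following condition in every regime.
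\begin{itemize}
\item[(C.1)] $1\le a_k(i)\le R$ and $\sum_kw_{jk}(i)\le R$. The weight $w_{jk}(i)$ is nonnegative and vanishes unless $j\to k$.
\end{itemize}
The lower bound on $a_k$ fixes the unit of time. Note that $1\le\lambda_k\le\Lambda:=(\Delta+1)R$.

\subsection{Price Processes}

The interest rate is $r(Y(t))\ge0$. Stock $k$ falls to zero at its default time $\tau_k$, and its price satisfies
\[
dP_k(t)=P_k(t-)\big[(r+\mu_k+\lambda_k)\,dt+\sigma_k\,dW_k(t)-dZ_k(t)\big].
\]
The coefficients are evaluated at the current state, and $\mu_k(i)$ is the expected excess return.
\begin{itemize}
\item[(C.2)] $\sigma_k(i)>0$ and $|\mu_k(i)|\le\kappa\sigma_k(i)$.
\end{itemize}
Let $\mathcal M=\mathcal M(\Delta,R,\kappa)$ be the class of all such markets, with $N$ arbitrary.

\section{Dynamic Optimization Problem}\label{sec:opt}

\subsection{Formulation of the Portfolio Problem}

\begin{definition}
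A strategy $\pi$ is admissible if it is predictable, takes values in some compact subset of $(-\infty,1)^N$, and has $\pi_k=0$ after $\tau_k$.
\end{definition}

Here $\pi_k$ is the fraction of wealth in stock $k$. Starting from $X^\pi(0)=1$, wealth evolves by
\[
\frac{dX^\pi(t)}{X^\pi(t-)}=r\,dt+\sum_k\pi_k(t)\big[(\mu_k+\lambda_k)\,dt+\sigma_k\,dW_k(t)-dZ_k(t)\big].
\]
Fix $\theta>0$ and set
\[
p=\frac\theta2,\qquad\gamma=1+p,\qquad\beta=\frac{p\kappa^2}{2\gamma}=\frac{\theta\kappa^2}{4+2\theta}.
\]
The criterion and the value are
\[
J(\pi;i,z)=-\frac1p\log\Ex_{i,z}\big[X^\pi(T)^{-p}\big],\qquad V(i,z)=\sup_\pi J(\pi;i,z).
\]
We write $J^\omega(\pi;z)$ and $V^\omega(z)$ along a path $\omega$, and $J(\pi;z)$ and $V(z)$ when there is one regime. Interest adds a deterministic constant along a path, and at most $T\max_ir(i)$ in general. This affects none of our statements, so we take $r=0$.

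In computational statements, $\Delta,R,\kappa,\theta,T$ are fixed rational numbers and $Q$ is fixed. The input is a market with rational coefficients. A \emph{polynomial-time strategy} is a deterministic algorithm that divides $[0,T]$ into polynomially many equal intervals. Given the market, an interval and a default state, it returns in polynomial time the rational portfolio to be held.

\subsection{Dynamic Programming Equations}

Fix a regime path, and suppress the dependence of the coefficients on time. For $\pi<1$, $\lambda>0$ and $u\in\mathbb R$, define
\begin{align*}
H_k(\pi;\lambda,u)&=-p\pi(\mu_k+\lambda)+\tfrac12p\gamma\sigma_k^2\pi^2+\lambda\big(e^u(1-\pi)^{-p}-1\big),\\
g_k(\lambda,u)&=\min_{\pi<1}H_k(\pi;\lambda,u).
\end{align*}
The function $H_k$ is strictly convex in $\pi$ and tends to infinity at both ends. Its minimizer $\hat\pi_k(\lambda,u)$ is characterized by
\begin{equation}\label{eq:foc}
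(1-\pi)^\gamma\nu=\lambda e^u,\qquad \nu:=\mu_k+\lambda-\gamma\sigma_k^2\pi .
\end{equation}
Thus $1-\hat\pi_k$ and $\nu$ are positive and increasing in $u$, and $\log(1-\hat\pi_k)$ is $1$-Lipschitz in $u$. Moreover,
\begin{equation}\label{eq:b}
\partial_ug_k=\lambda e^u(1-\hat\pi_k)^{-p}=(1-\hat\pi_k)(\mu_k+\lambda-\gamma\sigma_k^2\hat\pi_k),
\end{equation}
so $g_k$ is increasing and convex in $u$. The choice $\pi=0$ and the inequality $(1-\pi)^{-p}\ge1+p\pi$ give, respectively,
\begin{equation}\label{eq:gb}
g_k(\lambda,u)\le\lambda(e^u-1),\qquad g_k(\lambda,0)\ge-\beta .
\end{equation}

After taking logarithms, the recursive system of \cite{BLY} becomes
\begin{equation}\label{eq:dpe}
-\partial_tf=\sum_ky_k\,g_k(\lambda_k,u_k),\qquad f(T,\cdot)=0,\qquad u_k(t,z):=f(t,z^k)-f(t,z).
\end{equation}
The right side is locally Lipschitz. It is nonpositive at a state maximizing $f(t,\cdot)$, and at least $-\beta N$ at a minimizing state. Hence there is a unique solution on $[0,T]$. Put
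\[
\pi_k^*(t,z)=y_k\,\hat\pi_k(\lambda_k,u_k(t,z)).
\]
Feedback rules are always evaluated at left limits of the state.

\begin{lemma}\label{lem:ver}
Let $F(t,z)$ be Lipschitz in $t$, with $F(T,\cdot)=0$, and let $\pi$ be admissible in the market along $\omega$. There is a probability measure $\Px'$ such that
\[
\Ex_z\big[X^\pi(T)^{-p}\big]=e^{F(0,z)}\,\Ex'\Big[\exp\int_0^T\mathcal R(t)\,dt\Big],
\]
where $\mathcal R=\partial_tF+\sum_ky_kH_k(\pi_k;\lambda_k,F(t,z^k)-F(t,z))$, evaluated at $z=Z(t)$. In particular, $V^\omega(z)=-f(0,z)/p$ and $\pi^*$ is optimal.
\end{lemma}

\begin{proof}
By It\^o's formula, $X^\pi(t)^{-p}\exp\big(F(t,Z(t))-F(0,z)-\int_0^t\mathcal R\big)$ is a stochastic exponential with bounded coefficients. It is therefore a martingale, and its terminal value defines $\Px'$. For $F=f$ we have $\mathcal R\ge0$, with equality when $\pi=\pi^*$.
\end{proof}

\section{Main Results}\label{sec:main}

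Set $t_*=T\wedge\log\Delta$. The critical exponent is
\[
\rho=\int_0^T\Big(e^{-t}-\frac1\Delta\Big)^+dt=1-e^{-t_*}-\frac{t_*}\Delta>0 .
\]
We treat the two sides of the threshold in turn, and then let the regime be random.

\subsection{Subcritical Case}

Throughout this subsection, $\eta=1/(4\Delta R)$ and $\xi=1+\eta/(\Delta R)=1+(2\Delta R)^{-2}$.

\begin{theorem}\label{thm:sub}
There is $c_\Delta>0$, depending only on $\Delta$, such that the following holds for the markets in $\mathcal M$, along any regime path $\omega$, whenever
\begin{equation}\label{eq:sub}
\beta\le c_\Delta R^{-3}e^{-\rho R}.
\end{equation}
\begin{itemize}
\item[(i)] If $z$ and $z'$ agree within distance $m\ge1$ of a surviving name $k$, then
\[
\Big|\log\frac{1-\pi_k^*(t,z)}{1-\pi_k^*(t,z')}\Big|\le\xi^{-m},\qquad t\in[0,T].
\]
\item[(ii)] Let $\omega$ be fixed, with rational jump times, and let $0<\varepsilon\le1/2$. Then $V^\omega(z)$ and $\log(1-\pi_k^*(0,z))$ can be computed within $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$. A strategy computable in such time satisfies $J^\omega(\pi;z)\ge V^\omega(z)-\varepsilon$ for all $z$. The system \eqref{eq:dpe} is solved only in states with $O(\log(N/\varepsilon))$ survivors.
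\end{itemize}
\end{theorem}

The proof rests on two lemmas and a proposition. For a set $A$ of names, let $y_A=\prod_{k\in A}y_k$, and let $z[A]$ be the state whose set of survivors is $A$. Every function $F$ on $\mathcal S$ has a unique expansion
\begin{equation}\label{eq:mob}
F=\sum_A\widehat F(A)\,y_A,\qquad \widehat F(A)=\sum_{B\subset A}(-1)^{|A\setminus B|}F(z[B]).
\end{equation}
If $F$ depends on at most $\Delta$ coordinates, it follows that
\begin{equation}\label{eq:loc}
\sum_A\xi^{|A|}|\widehat F(A)|\le(1+2\xi)^\Delta\max|F|\le4^\Delta\max|F| .
\end{equation}
Let $c_A(t)$ be the coefficients of $f(t,\cdot)$. Then $c_\emptyset=0$ and $u_k=-\sum_{A\ni k}c_Ay_A$. The coefficient $c_A$ is determined by the first $|A|$ levels of the recursion. We shall bound
\[
\Gamma(t)=\max_k\sum_{A\ni k}\xi^{|A|}|c_A(t)|.
\]

\begin{lemma}\label{lem:conn}
If $A$ is not connected, then $c_A=0$.
\end{lemma}

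\begin{proof}
Split $A$ into nonempty sets $A_1,A_2$ with no edge between them. The states $z[B]$ with $B\subset A$ form a closed subsystem of \eqref{eq:dpe}. The function $f(t,z[B\cap A_1])+f(t,z[B\cap A_2])$ solves this subsystem, so it equals $f(t,z[B])$. The alternating sum in \eqref{eq:mob} therefore vanishes.
\end{proof}

Fix $t_0\in[0,T]$. For $t\ge t_0$ and $j\ne k$, define
\[
\zeta(t)=\xi e^{-(1-2\eta)(t-t_0)},\qquad E_k^j(t)=\sum_{A\ni k,\ A\not\ni j}\zeta(t)^{|A|}|c_A(t)|.
\]
We allow the index $j=0$, which excludes no set, and put $w_{0k}=0$. Also set $C_1=(\Delta+1)4^\Delta$ and $\Gamma_0=\eta/(192\cdot4^\Delta\Lambda)<1/8$.

\begin{lemma}\label{lem:diff}
Assume that $\beta\le\eta^2/(16^{\Delta+1}\Lambda)$ and that $\Gamma\le\Gamma_0$ on $[t_0,T]$. Then, almost everywhere on this interval,
\begin{equation}\label{eq:diff}
-\frac{d}{dt}E_k^j\le-w_{jk}E_k^j+\zeta F_k,\qquad F_k:=\sum_{l:\,k\to l}(w_{kl}+\eta)E_l^k+C_1\beta .
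\end{equation}
\end{lemma}

\begin{proof}
Since $|u_l|\le\Gamma_0$, Lemma~\ref{lem:series} turns \eqref{eq:dpe} into
\[
-\partial_tf=\sum_l\lambda_lu_l+\Psi,\qquad \Psi=\sum_ly_lg_l(\lambda_l,0)+\sum_l\sum_{n\ge1}e_{l,n}u_l^n .
\]
Each $e_{l,n}$ depends on $z$ only through the in-neighbors of $l$. By \eqref{eq:loc} and Lemma~\ref{lem:series},
\begin{equation}\label{eq:small}
\sum_{n\ge1}n\Gamma_0^{n-1}\sum_B\xi^{|B|}|\widehat e_{l,n}(B)|\le4^\Delta\big(2\sqrt{\beta\Lambda}+96\Lambda\Gamma_0\big)\le\eta .
\end{equation}
Write $w_l(A)=\sum_{k\in A}w_{lk}$. Since $(1-y_l)y_A=0$ for $l\in A$, we have
\[
-\sum_{k\in A}\lambda_ky_A=-\sum_{k\in A}a_ky_A+\sum_{l\notin A}w_l(A)(y_{A\cup\{l\}}-y_A).
\]
Comparing coefficients and using $a_k\ge1$ gives
\begin{equation}\label{eq:cA}
-\frac d{dt}|c_A|\le-\Big(|A|+\sum_{l\notin A}w_l(A)\Big)|c_A|+\sum_{l\in A}w_l(A\setminus\{l\})\,|c_{A\setminus\{l\}}|+|\widehat\Psi(A)| .
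\end{equation}
Let $\mathcal A=\{A:k\in A,\ j\notin A\}$ and $\bar E=\sum_{A\in\mathcal A}|A|\zeta^{|A|}|c_A|$. We multiply \eqref{eq:cA} by $\zeta^{|A|}$, sum over $\mathcal A$, and bound four contributions to $-dE_k^j/dt$.

\emph{Damping.} The term $-|A|$ and the derivative of $\zeta^{|A|}$ together give $-2\eta\bar E$.

\emph{Contagion.} For $B\in\mathcal A$ and $l\notin B\cup\{j\}$, pair the loss at $B$ with the gain at $B\cup\{l\}$. Their sum is $(\zeta-1)w_l(B)\zeta^{|B|}|c_B|$. As $\sum_lw_l(B)\le\Delta R|B|$, these pairs give at most $(\xi-1)\Delta R\bar E=\eta\bar E$. The losses with $l=j$ have no matching gain in $\mathcal A$, and give at most $-w_{jk}E_k^j$. The remaining gains come from adding $k$ to a set that does not contain it. They give at most $\zeta\sum_lw_{kl}E_l^k$.

\emph{Source.} At most $\Delta+1$ of the functions $y_lg_l(\lambda_l,0)$ depend on $y_k$. By \eqref{eq:gb} and \eqref{eq:loc}, they give at most $\zeta C_1\beta$.

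\emph{Remainder.} Expand $e_{l,n}u_l^n$ into terms $\pm\widehat e_{l,n}(B)c_{A_1}\cdots c_{A_n}y_A$. Here $A=B\cup A_1\cup\dots\cup A_n$, and each $A_i$ contains $l$. Suppose that $A\in\mathcal A$.

If some $A_i$ contains $k$, then $A_i\in\mathcal A$ and
\[
\zeta^{|A|}\le\zeta^{|A_i|}\,\xi^{|B|+\sum_{i'\ne i}|A_{i'}|}.
\]
There are $n$ choices of $i$, and summing over $l\in A_i$ produces the factor $|A_i|$. By \eqref{eq:small}, these terms give at most $\eta\bar E$.

Otherwise $k\in B$, so $k\to l$, and $k\notin A_1$. In this case
\[
\zeta^{|A|}\le\zeta^{|A_1|+1}\,\xi^{|B|+\sum_{i>1}|A_i|},
\]
and by \eqref{eq:small} these terms give at most $\eta\zeta\sum_{l:\,k\to l}E_l^k$.

The multiples of $\bar E$ cancel, which leaves \eqref{eq:diff}.
\end{proof}

\begin{proposition}\label{prop:norm}
If $c_\Delta$ is small enough, \eqref{eq:sub} implies that $\Gamma\le\Gamma_0$ on $[0,T]$.
\end{proposition}

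\begin{proof}
For small $c_\Delta$, the condition on $\beta$ in Lemma~\ref{lem:diff} holds. The function $\Gamma$ is continuous and $\Gamma(T)=0$. It therefore suffices to assume $\Gamma\le\Gamma_0$ on $[t_0,T]$ and deduce that $\Gamma(t_0)\le\Gamma_0/2$.

Put $G_k(t)=\int_t^T\zeta F_k\,ds$ and $G=\max_kG_k$. These functions are nonincreasing and vanish at $T$. Integrating \eqref{eq:diff},
\[
E_k^j(t)\le\int_t^Te^{-\int_t^sw_{jk}}\zeta(s)F_k(s)\,ds\le G(t).
\]
Fubini's theorem and integration by parts then give
\begin{align*}
\int_t^Tw_{kl}E_l^k\,ds&\le\int_t^T\big(1-e^{-\int_t^sw_{kl}}\big)(-dG_l(s))
=\int_t^TG_l(s)\,d\big(1-e^{-\int_t^sw_{kl}}\big)\\
&\le\int_t^T\big(1-e^{-\int_t^sw_{kl}}\big)(-dG(s)).
\end{align*}
A name has at most $\Delta$ out-neighbors, with total weight at most $R$. By concavity,
\[
\sum_l\big(1-e^{-\int_t^sw_{kl}}\big)\le\Delta\big(1-e^{-R(s-t)/\Delta}\big).
\]
Since $\zeta$ decreases and $\int_t^\infty\zeta\le2\zeta(t)$, we conclude that $G\le\zeta(K+L)$, where
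\[
K(t)=\int_t^TRe^{-R(s-t)/\Delta}G(s)\,ds,\qquad L(t)=\eta\Delta\int_t^TG(s)\,ds+2C_1\beta .
\]
The function $\Theta=K+RL$ satisfies $\Theta(T)=2C_1\beta R$ and
\[
-\Theta'=RG-\frac R\Delta K+\frac G4\le\Big(R\Big(\zeta-\frac1\Delta\Big)^++2\zeta\Big)\Theta .
\]
The difference $\zeta(t)-e^{-(t-t_0)}$ is nonnegative, and its integral over $[t_0,\infty)$ is $\xi/(1-2\eta)-1\le4\eta$. Hence the coefficient of $\Theta$ has integral at most $\rho R+4\eta R+2(1+4\eta)\le\rho R+3$. By Gronwall's inequality,
\[
\Gamma(t_0)=\max_kE_k^0(t_0)\le\xi\Theta(t_0)\le4e^3C_1\beta Re^{\rho R}\le4e^3C_1c_\Delta R^{-2}.
\]
As $R^2\Gamma_0$ depends only on $\Delta$, this is at most $\Gamma_0/2$ for small $c_\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
By Proposition~\ref{prop:norm}, the sets with $|A|>m$ contribute at most $\Gamma_0\xi^{-m}$ to $u_k$, and at most $N\Gamma_0\xi^{-m}$ to $f$. By Lemma~\ref{lem:conn}, the other sets contributing to $u_k$ lie within distance $m$ of $k$. Since $\lambda_k(z)=\lambda_k(z')$ and $\log(1-\hat\pi_k)$ is $1$-Lipschitz in $u$, part (i) follows.

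For (ii), a connected set with at most $m$ elements is the range of a walk of fewer than $2m$ steps. All such sets can thus be listed in time $Ne^{O(m)}$, up to a polynomial factor. For each of them, solve the closed subsystem of at most $2^m$ equations and recover $c_A$ from \eqref{eq:mob}.

By Lemma~\ref{lem:series}, the right side of this subsystem is $12m\Lambda$-Lipschitz in the maximum norm near the solution. Euler's scheme with step $h$, on a grid containing the jumps of $\omega$, therefore has error $e^{O(m)}h$. The functions $\hat\pi_k$ and $g_k$ are evaluated by bisection in \eqref{eq:foc}. That equation shows that $|\log(1-\hat\pi_k)|$ is polynomially bounded in the input length, so polynomially many bits suffice, both here and for rounding portfolios.

With $m=O(\log(N/\varepsilon))$ and $h=e^{-O(m)}$, we obtain $f$ and the $u_k$ to within any fixed power of $\varepsilon/N$. This gives the first claim. Let $\tilde u_k$ be the approximation of $u_k$, taken constant on grid intervals, and use the strategy $\pi_k=y_k\hat\pi_k(\lambda_k,\tilde u_k)$. For a surviving name, \eqref{eq:b} and the convexity of $g_k$ give
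\[
H_k(\pi_k;\lambda_k,u_k)-g_k(\lambda_k,u_k)\le\partial_ug_k(\lambda_k,\tilde u_k)\big(e^{u_k-\tilde u_k}-1-(u_k-\tilde u_k)\big)\le6\Lambda(u_k-\tilde u_k)^2 .
\]
Lemma~\ref{lem:ver} with $F=f$ bounds the loss by $6\Lambda NT\sup|u_k-\tilde u_k|^2/p$, which can be made smaller than $\varepsilon$.
\end{proof}

\subsection{Supercritical Case}

Let $\alpha(\Gr)$ be the independence number of a graph $\Gr$ with $n$ vertices. We use two known facts.
\begin{itemize}
\item[(F.1)] There is $\varepsilon_0\in(0,1)$ such that, given $\Gr$ with degrees at most three and a number $s$, it is NP-hard to distinguish $\alpha(\Gr)\ge s$ from $\alpha(\Gr)\le s-\varepsilon_0n$ \cite{ALMSS,PY,BF}.
\item[(F.2)] There are cubic graphs of arbitrarily large girth with $\alpha(\Gr)\le6n/13$ \cite{Bollobas}.
\end{itemize}
Randomized Gap-ETH \cite{Dinur,MR} is the hypothesis that, for some constant gap, randomized algorithms need exponential time to solve gap 3-SAT with linearly many clauses. The reductions from gap 3-SAT behind (F.1) have linear size. Under this hypothesis, after decreasing $\varepsilon_0$, there is therefore $c_0>0$ such that no randomized algorithm solves the problem in (F.1) in time $O(e^{c_0n})$.

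\begin{theorem}\label{thm:super}
There is $R_0=R_0(\Delta,T)$ with the following property. If
\begin{equation}\label{eq:super}
R\ge R_0\qquad\text{and}\qquad\beta\ge R^2e^{-\rho R},
\end{equation}
then there is $\delta>0$, independent of $N$, such that the following holds for single-regime markets in $\mathcal M$.
\begin{itemize}
\item[(i)] For every $m\ge1$, there are a market, a name $k$, and states $z,z'$ that agree within distance $m$ of $k$, such that $z_k=0$ and
\[
\Big|\log\frac{1-\pi_k^*(0,z)}{1-\pi_k^*(0,z')}\Big|\ge\delta .
\]
\item[(ii)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes $V(\mathbf0)$ within $\delta N$, and none computes $\log(1-\pi_k^*(0,z))$ within $\delta$.
\item[(iii)] Under randomized Gap-ETH, every polynomial-time strategy satisfies $J(\pi;\mathbf0)<V(\mathbf0)-\delta N$ in some markets with arbitrarily large $N$.
\end{itemize}
\end{theorem}

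We first construct an amplifier. Take a complete $\Delta$-ary tree of depth $i$, directed away from its root. All weights equal $w=R/\Delta$, and all baseline intensities equal one. For $\beta'>0$, write
\[
\Ex\Big[\exp\Big(-\beta'\sum_{k\text{ leaf}}\tau_k\wedge T\Big)\,\Big|\,\tau_{\rm root}=t\Big]=K_i\psi_i(t),
\]
where the constant $K_i$ is chosen so that $\psi_i=1$ on $[T,\infty)$. Let $h_i=-\psi_i'$.

If a name defaults at $t$, its children default independently, each with survival function $e^{-s-w(s-t)^+}$. Hence $\psi_0(t)=e^{\beta'(T-t)^+}$, $K_{i+1}=(K_iB_i)^\Delta$ and $\psi_{i+1}=(1+d_i)^\Delta$, where
\begin{equation}\label{eq:d}
B_i=1+\int_0^\infty h_i(s)(1-e^{-s})\,ds,\qquad d_i(t)=\frac1{B_i}\int_t^\infty h_i(s)e^{-s}\big(1-e^{-w(s-t)}\big)ds .
\end{equation}
Differentiation gives
\begin{equation}\label{eq:h}
h_{i+1}(t)=\frac R{B_i}(1+d_i(t))^{\Delta-1}\int_t^\infty h_i(s)e^{-s}e^{-w(s-t)}ds .
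\end{equation}
The next lemma tunes the tree so that an early default matters when it drives $\Delta$ copies, but not when it drives only $\Delta-1$.

\begin{lemma}\label{lem:amp}
Let $M_0>1$. For all $R\ge R_0(\Delta,T,M_0)$, there are $\ell\ge1$, $\beta'\in(0,R^2e^{-\rho R})$ and $a\in(1,R)$ such that $d=d_{\ell-1}$ satisfies
\begin{equation}\label{eq:mom}
\Ex\big[(1+d(\tau))^{\Delta-1}\big]<3,\qquad M:=\Ex\big[(1+d(\tau))^\Delta\big]>M_0,
\end{equation}
where $\tau$ is exponential with rate $a$.
\end{lemma}

\begin{proof}
Choose $L$ large in terms of $\Delta,T,M_0$, and then take $R$ large. Put
\[
I_i=\int_0^\infty(\psi_i-1)\,dt=\int_0^\infty t\,h_i(t)\,dt.
\]
By \eqref{eq:d}, $B_i\le1+I_i$ and $d_i\le wI_i$. Substitute $s=t+s'$ in \eqref{eq:d} and \eqref{eq:h}. Induction then shows that
\begin{equation}\label{eq:cone}
e^{it}h_i(t),\quad e^{it}(\psi_i(t)-1)\quad\text{and}\quad e^{(i+1)t}d_i(t)\quad\text{are nonincreasing.}
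\end{equation}

\emph{Step 1: reaching the level $L/w$.} Let $\ell_*=\lfloor R(1-e^{-t_*})\rfloor-1$. Suppose that $\beta'=R^2e^{-\rho R}$ and $I_i\le L/w$ for all $i\le\ell_*$. Then $\prod_{i<\ell_*}B_i\le e^{\Delta L}$. Starting from $h_0\ge\beta'$ on $[0,T)$, iteration of \eqref{eq:h} gives
\[
h_{\ell_*}(t)\ge\beta'e^{-\Delta L}e^{-w(t_*-t)}\frac{\big(R(e^{-t}-e^{-t_*})\big)^{\ell_*}}{\ell_*!},\qquad t<t_* .
\]
For $t\le1/R$ we have $R(e^{-t}-e^{-t_*})\ge\ell_*$. The bound $\ell_*!\le e\sqrt{\ell_*}(\ell_*/e)^{\ell_*}$ then yields
\[
h_{\ell_*}(t)\ge\beta'e^{-\Delta L-3}R^{-1/2}e^{\rho R},\qquad t\le1/R.
\]
Thus $I_{\ell_*}\ge\frac12e^{-\Delta L-3}R^{-1/2}>L/w$, a contradiction.

The number $\max_{i\le\ell_*}I_i$ is continuous in $\beta'$ and vanishes at $\beta'=0$. Choose $\beta'\in(0,R^2e^{-\rho R})$ for which it equals $L/w$, and let $\ell$ attain the maximum.

\emph{Step 2: the tree is deep.} For $i<\ell$ we have $d_i\le L$. By \eqref{eq:cone},
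\[
I_{i+1}\le\Delta(1+L)^{\Delta}\int_0^\infty d_i\,dt\le\frac{R(1+L)^\Delta}{i+1}I_i .
\]
Also $I_0\le T(e^{\beta'T}-1)\le e^{-\rho R/2}$. If $\ell\le w/\sqrt L$, it would follow that
\[
\frac Lw\le e^{-\rho R/2}\frac{(R(1+L)^\Delta)^\ell}{\ell!}\le e^{-\rho R/2}\big(e\Delta\sqrt L(1+L)^\Delta\big)^{w/\sqrt L}\le e^{-\rho R/4},
\]
where the last step holds for large $L$. This fails for large $R$, so $\ell>w/\sqrt L$.

\emph{Step 3: the two moments.} Let $\phi=\psi_\ell-1=(1+d)^\Delta-1$ and $a=\frac12wL^{-1+1/(2\Delta)}$. Then $1<a<\ell<R$. By \eqref{eq:cone}, the law with density $w\phi/L$ is stochastically dominated by the exponential law with rate $\ell$. Therefore
\[
\int_0^\infty e^{-at}\phi\,dt\ge\frac L{2w},\qquad\int_0^\infty e^{\ell t/2}\phi\,dt\le\frac{2L}w .
\]
The first bound gives $M\ge L^{1/(2\Delta)}/4>M_0$. The second bound and H\"older's inequality give
\[
\Ex\big[(1+d(\tau))^{\Delta-1}\big]\le1+a\int_0^\infty\phi^{1-1/\Delta}dt\le1+a\Big(\frac{2L}w\Big)^{1-1/\Delta}\ell^{-1/\Delta}\le2 .\qedhere
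\]
\end{proof}

Apply the lemma with $\log M_0=200/\varepsilon_0$, which determines $R_0$ in Theorem~\ref{thm:super}. Define $\kappa'>0$ by $\beta'=p\kappa'^2/(2\gamma)$. Then $\kappa'<\kappa$ by \eqref{eq:super}. All inequalities in the lemma are strict, so we may take $a$ and $\kappa'$ rational.

Given a graph $\Gr$ with $n$ vertices and degrees at most three, we build a market as follows.
\begin{itemize}
\item Each vertex $v$ is a name with baseline intensity $a$ and no in-neighbor.
\item Each edge $\{v,v'\}$ carries a tree of depth $\ell-1$. Both $v$ and $v'$ point to its root with weight $w$.
\item Each $v$ also points, with weight $w$, to the roots of $\Delta-\deg v$ private copies of this tree.
\item Every stock has volatility $\sigma$. Leaves have $\mu_k=\kappa'\sigma$, and all other names have $\mu_k=0$.
\end{itemize}
This market belongs to $\mathcal M$, and $n\le N\le Cn$. From now on, $C$ denotes constants independent of $\Gr$. Let $q$ be the number of trees, and let $K=K_{\ell-1}B_{\ell-1}$. Let $\mathcal I$ be the set of vertices that default before $T$ and before all their neighbors in $\Gr$. It is an independent set.

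For a feedback strategy $\pi(t,z)$, integrating out $W$ gives $\Ex[X^\pi(T)^{-p}]=\Ex[e^{S^\pi}]$, where
\[
S^\pi=\sum_k\int_0^Ty_k\Big(-p\pi_k(\mu_k+\lambda_k)+\tfrac12p\gamma\sigma^2\pi_k^2\Big)dt-p\sum_k\int_0^T\log(1-\pi_k)\,dZ_k .
\]
Start from $z=\mathbf 0$, and write $f_\Gr=f(0,\mathbf0)$. Define a probability measure on default paths by $d\Qx^*=\exp(S^{\pi^*}-f_\Gr)\,d\Px$.

\begin{lemma}\label{lem:enc}
There is a rational $\sigma$, independent of $\Gr$, such that
\begin{equation}\label{eq:enc}
-n\le f_\Gr-q\log K-\alpha(\Gr)\log M\le4n,\qquad\Qx^*\big(|\mathcal I|>\alpha(\Gr)-\varepsilon_0n\big)\ge\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\Xi=K^{-q}\exp(-\beta'\sum_{k\text{ leaf}}\tau_k\wedge T)$. By Lemma~\ref{lem:vol}, the running term of a surviving name in $S^{\pi^*}$ is $-p\mu_k^2/(2\gamma\sigma^2)+O(1/\sigma)$. Its jump term occurs at most once and is $O(1/\sigma)$. Since $N\le Cn$, we can fix $\sigma$ so large that, on every path,
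\begin{equation}\label{eq:lin}
|S^{\pi^*}-q\log K-\log\Xi|\le n .
\end{equation}

The vertex default times are independent and exponential with rate $a$. Given these times, the trees are independent. A private tree of $v$ contributes the factor $1+d(\tau_v)$ to the conditional mean of $\Xi$. The tree of an edge $\{v,v'\}$ contributes
\[
1+\frac1{B_{\ell-1}}\int_0^\infty h_{\ell-1}(s)e^{-s}\Big(1-e^{-w(s-\tau_v)^+-w(s-\tau_{v'})^+}\Big)ds,
\]
which lies between $1+d(\tau_v\wedge\tau_{v'})$ and twice that number.

All factors are at least one, and the vertices of an independent set share no tree. Hence $\Ex[\Xi]\ge M^{\alpha(\Gr)}$.

For the upper bound, assign each edge to the endpoint that defaults first. A vertex outside $\mathcal I$ either has $d(\tau_v)=0$ or is assigned at most $\Delta-1$ trees, counting its private ones. There are at most $3n/2$ edges, so \eqref{eq:mom} gives
\[
\Ex[\Xi;\ \mathcal I=I]\le2^{3n/2}3^nM^{|I|}
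\]
for every set $I$. Summing over at most $2^n$ sets, $\Ex[\Xi;\ |\mathcal I|\le s]\le e^{3n}M^s$ for all $s$.

Taking $s=\alpha(\Gr)$ and using \eqref{eq:lin} proves the first claim. Taking $s=\alpha(\Gr)-\varepsilon_0n$ gives $\Qx^*(|\mathcal I|\le s)\le e^{5n}M^{-\varepsilon_0n}\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
By Lemma~\ref{lem:vol}, $|u_k|\le C$ and $|\pi_k^*|\le1/2$ in these markets. Thus $\nu$ in \eqref{eq:foc} is bounded away from zero. For given $\lambda_k$, that equation expresses $u_k$ as an explicit function of $\log(1-\pi_k^*)$, which is $C$-Lipschitz on a fixed neighborhood of the relevant range.

Number the names, and let $z^{(k)}$ be the state in which exactly $1,\dots,k-1$ have defaulted. Since $f$ vanishes when all names have defaulted,
\begin{equation}\label{eq:tel}
f_\Gr=-\sum_{k=1}^Nu_k(0,z^{(k)}).
\end{equation}

(i) Take $\Gr$ from (F.2), with girth larger than $2m+2$, and let $\Gr'$ be its bipartite double cover. Then $\Gr'$ has $2n$ vertices and $\alpha(\Gr')\ge n$. Its market has $2q$ trees. By \eqref{eq:enc},
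\[
f_{\Gr'}-2f_\Gr\ge\frac n{13}\log M-10n\ge n .
\]
The second market is a double cover of the first. By the girth assumption, the covering map is an isomorphism on balls of radius $m$. Order the lifted names as $1',1'',2',2'',\dots$, and apply \eqref{eq:tel} in both markets. Corresponding terms have the same default state on the ball of radius $m$.

Let $\chi$ be the largest change in any $u_k(0,\cdot)$, in either market, caused by altering the state outside the ball around $k$. When all names outside the ball have defaulted, corresponding terms come from identical closed subsystems of \eqref{eq:dpe}, so they coincide. Hence $f_{\Gr'}-2f_\Gr\le4N\chi$, and $\chi\ge n/(4N)\ge1/C$. The Lipschitz property above gives (i).

(ii) For small $\delta$, an estimate of $V(\mathbf0)=-f_\Gr/p$ within $\delta N$ gives $f_\Gr$ within $n$. By \eqref{eq:tel}, so do estimates of the numbers $\log(1-\pi_k^*(0,z^{(k)}))$ within $\delta$. Using \eqref{eq:enc} and fixed rational approximations of $\log K$ and $\log M$, we then obtain $\alpha(\Gr)$ within $6n/\log M<\varepsilon_0n/2$. This solves the problem in (F.1).

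(iii) We show that a good strategy lets us sample a large independent set. Put $b_k^*=\partial_ug_k(\lambda_k,u_k)$. Expanding $f(t,Z(t))$ by means of \eqref{eq:dpe} gives
\[
S^{\pi^*}-f_\Gr=\sum_k\int_0^T\log\frac{b_k^*}{\lambda_k}\,dZ_k-\sum_k\int_0^Ty_k(b_k^*-\lambda_k)\,dt .
\]
Thus the default intensities under $\Qx^*$ are $b_k^*$. The function
\[
x\mapsto-px(\mu_k+\lambda_k)+\tfrac12p\gamma\sigma^2x^2-pb_k^*\log(1-x)
\]
has second derivative at least $p\gamma\sigma^2$, and by \eqref{eq:b} its minimum is at $\pi_k^*$. Jensen's inequality therefore gives, for every feedback strategy $\pi$,
\begin{equation}\label{eq:loss}
V(\mathbf0)-J(\pi;\mathbf0)=\frac1p\log\Ex^{\Qx^*}\big[e^{S^\pi-S^{\pi^*}}\big]\ge\frac{\gamma\sigma^2}2\,\Ex^{\Qx^*}\!\int_0^T\sum_ky_k(\pi_k-\pi_k^*)^2dt .
\end{equation}

Suppose that a polynomial-time strategy $\pi$ loses at most $\delta N$ in all large markets. Fix rational constants with $0<b_-\le b_k^*\le b_+$. Project $\pi_k$ onto $[-1/2,1/2]$, insert it in the last expression of \eqref{eq:b}, and project the result onto $[b_-,b_+]$. This gives rates $b_k$, computable in polynomial time, with $|b_k-b_k^*|\le C|\pi_k-\pi_k^*|$.

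Let $\Qx$ be the law of the default chain with rates $b_k$. By \eqref{eq:loss}, the relative entropy satisfies
\[
\mathrm{KL}(\Qx^*\|\Qx)=\Ex^{\Qx^*}\!\int_0^T\sum_ky_k\Big(b_k^*\log\frac{b_k^*}{b_k}-b_k^*+b_k\Big)dt\le C_2\delta N,
\]
with $C_2$ independent of $\Gr$, $\pi$ and $\delta$. Every event $\mathcal E$ satisfies
\[
\mathrm{KL}(\Qx^*\|\Qx)\ge\Qx^*(\mathcal E)\log\frac1{\Qx(\mathcal E)}-\log2.
\]
Together with \eqref{eq:enc}, this yields
\[
\Qx\big(|\mathcal I|>\alpha(\Gr)-\varepsilon_0n\big)\ge\tfrac14e^{-2C_2\delta N}.
\]
The rates $b_k$ are bounded, rational and piecewise constant in time. Hence the order of the defaults before $T$, which determines $\mathcal I$, can be sampled in polynomial time with total variation error at most $e^{-N}$.

Draw $\lceil e^{3C_2\delta N}\rceil$ samples, and accept if some sample has $|\mathcal I|>s-\varepsilon_0n$. This never accepts when $\alpha(\Gr)\le s-\varepsilon_0n$. For small $\delta$ and large $n$, it accepts with high probability when $\alpha(\Gr)\ge s$. Since $N\le Cn$, the running time is $O(e^{c_0n})$ for small $\delta$. This contradicts Gap-ETH.
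\end{proof}

\subsection{Regime-Switching Case}

We now allow $Y$ to be random. Theorem~\ref{thm:super} remains valid, since the coefficients may be the same in every regime. Below the threshold, the value per stock is determined by finitely many deterministic regime paths.

\begin{theorem}\label{thm:regime}
Let $Y$ be irreducible on the finite set $D$, and assume \eqref{eq:sub}. For each $\varepsilon>0$, there are a finite set $\Omega_\varepsilon$ of regime paths and a constant $C_\varepsilon$, the same for all markets in $\mathcal M$, such that
\[
\Big|V(i,z)-\min_{\omega\in\Omega_\varepsilon}V^\omega(z)\Big|\le\varepsilon N+C_\varepsilon,\qquad(i,z)\in D\times\mathcal S.
\]
Consequently, for each fixed $\varepsilon$, the value can be computed within $\varepsilon N+C_\varepsilon+1$ in polynomial time.
\end{theorem}

\begin{proof}
For regime paths $\omega$ and $\omega'$, put
\[
\mathrm{dist}(\omega,\omega')=\sum_{i\in D}\sup_{t\le T}\Big|\int_0^t\big(\mathbf 1_{\{\omega(s)=i\}}-\mathbf 1_{\{\omega'(s)=i\}}\big)ds\Big| .
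\]
Let $f^\omega$, $u_k^\omega$ and $c_A^\omega$ belong to the path $\omega$. Let $g_k^i$ and $\hat\pi_k^i$ use the coefficients of regime $i$. Define
\[
\Phi_i(t,z)=\sum_ky_k\,g_k^i\big(\lambda_k(i,z),u_k^\omega(t,z)\big).
\]
In this proof, $C$ is independent of the market and of the paths. Proposition~\ref{prop:norm} gives $|\Phi_i|\le CN$ and
\[
\sum_k|u_k^\omega(t,z^l)-u_k^\omega(t,z)|\le\sum_{A\ni l}|A|\,|c_A^\omega(t)|\le C .
\]
A default changes at most $\Delta$ intensities, so $|\Phi_i(t,z^l)-\Phi_i(t,z)|\le C$. By \eqref{eq:dpe}, it follows that $|\partial_tu_k^\omega|\le C$, and hence $|\partial_t\Phi_i|\le CN$. There are at most $N$ defaults. Therefore $t\mapsto\Phi_i(t,Z(t))$ has total variation at most $CN$ on every path.

Let $\pi^\omega$ be the strategy that holds $y_k\hat\pi_k^i(\lambda_k(i,z),u_k^\omega(t,z))$ when the current regime is $i$. Apply Lemma~\ref{lem:ver} to this strategy in the market along $\omega'$, with $F=f^\omega$. Then $\mathcal R=\Phi_{\omega'(t)}-\Phi_{\omega(t)}$, and integration by parts gives $|\int_0^T\mathcal R|\le CN\,\mathrm{dist}(\omega,\omega')$. Thus
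\begin{equation}\label{eq:cont}
e^{f^{\omega'}(0,z)}\le\Ex_z^{\omega'}\big[X^{\pi^\omega}(T)^{-p}\big]\le\exp\big(f^\omega(0,z)+CN\,\mathrm{dist}(\omega,\omega')\big).
\end{equation}

Let $\varepsilon'=p\varepsilon/C$. By the Arzel\`a--Ascoli theorem, the regime paths have a finite $\varepsilon'$-net $\Omega_\varepsilon$, which may be chosen with rational jump times. Put $\bar f=\max_{\omega\in\Omega_\varepsilon}f^\omega(0,z)$.

Divide the initial wealth equally among the strategies $\pi^\omega$ with $\omega\in\Omega_\varepsilon$. The combined portfolio is a convex combination of them, so it is admissible. Its wealth is at least $X^{\pi^\omega}/|\Omega_\varepsilon|$ for each $\omega$. Conditioning on $Y$ and using \eqref{eq:cont} for the nearest point of the net,
\[
e^{-pV(i,z)}\le|\Omega_\varepsilon|^p\,e^{\bar f+p\varepsilon N}.
\]
Conversely, conditioning on $Y$ and applying Lemma~\ref{lem:ver} shows that $\Ex[X^\pi(T)^{-p}]\ge\Ex[e^{f^Y(0,z)}]$ for every admissible $\pi$. By \eqref{eq:cont} with the two paths exchanged,
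\[
e^{-pV(i,z)}\ge e^{\bar f-p\varepsilon N}\min_{\omega\in\Omega_\varepsilon}\Px_i\big(\mathrm{dist}(Y,\omega)\le\varepsilon'\big).
\]
These probabilities are positive, because an irreducible chain can follow a given step path outside a set of times of arbitrarily small measure. Taking logarithms proves the estimate. The last claim follows from Theorem~\ref{thm:sub}(ii).
\end{proof}

\begin{remark}
The threshold can also be read in terms of the contagion strength. Fix $\Delta$ and $T$, and let $\beta\to0$. Both \eqref{eq:sub} and \eqref{eq:super} have their boundary at
\[
R=\frac1\rho\log\frac1\beta+O\Big(\log\log\frac1\beta\Big),
\]
so the relative width of the undecided interval tends to zero. For every fixed $\theta>0$ and $\kappa>0$, the supercritical case occurs once $R$ is large enough.
\end{remark}

\appendix
\section{Auxiliary Lemmas}\label{app}

\begin{lemma}\label{lem:series}
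Assume {\rm(C.2)} and $\beta\le\lambda$. For $|u|<1/4$, we have $0<\partial_ug_k(\lambda,u)\le6\lambda$ and
\[
g_k(\lambda,u)=g_k(\lambda,0)+\lambda u+\sum_{n\ge1}e_nu^n,\qquad|e_1|\le2\sqrt{\beta\lambda},\qquad|e_n|\le4^n\lambda\quad(n\ge2).
\]
\end{lemma}

\begin{proof}
Let $b_0=\partial_ug_k(\lambda,0)$. Convexity and \eqref{eq:gb} give
\[
-\beta+b_0u\le g_k(\lambda,u)\le\lambda(u+u^2),\qquad|u|\le1.
\]
Taking $u=\pm\sqrt{\beta/\lambda}$ yields $|b_0-\lambda|\le2\sqrt{\beta\lambda}$. This is the bound on $e_1$, and it implies $b_0\le3\lambda$.

Let $x_0$ and $\nu_0$ be the values of $1-\hat\pi_k$ and $\nu$ at $u=0$. Since $\nu$ is an increasing affine function of $1-\pi$, we can write
\[
1-\pi=x_0(1+s_1v),\qquad\nu=\nu_0(1+s_2v),
\]
with $s_1,s_2>0$ normalized by $\gamma s_1+s_2=1$. Equation \eqref{eq:foc} becomes
\[
u=\gamma\log(1+s_1v)+\log(1+s_2v).
\]
For complex $|v|\le1/2$, the right side differs from $v$ by at most $(\gamma s_1^2+s_2^2)|v|^2\le|v|^2$. By Rouch\'e's theorem, for complex $|u|<1/4$ there is exactly one root $v(u)$ in $|v|<1/2$. It is simple, hence analytic in $u$, and it is real for real $u$.

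By \eqref{eq:b}, $\partial_ug_k=b_0(1+s_1v)(1+s_2v)$. This function is analytic on $|u|<1/4$, with modulus at most $b_0e^{1/2}\le6\lambda$. Cauchy's estimate gives $|e_n|\le6\lambda4^{n-1}/n\le4^n\lambda$ for $n\ge2$.
\end{proof}

\begin{lemma}\label{lem:vol}
There are constants $U,C,\sigma_0$, depending only on $\Delta,R,\kappa,\theta,T$, with the following property. In every single-regime market in $\mathcal M$ whose volatilities all equal $\sigma\ge\sigma_0$, every surviving name satisfies
\[
|u_k|\le U,\qquad|\pi_k^*|\le\frac12,\qquad\Big|\pi_k^*-\frac{\mu_k}{\gamma\sigma^2}\Big|\le\frac C{\sigma^2}.
\]
\end{lemma}

\begin{proof}
Put $U=R+(\Lambda+\beta+1)T+1$ and $\beta_k=p\mu_k^2/(2\gamma\sigma^2)\le\beta$. Let $|u|\le U$ and $1\le\lambda\le\Lambda$. For large $\sigma$, the derivative $\partial_\pi H_k$ is negative at $-1/2$ and positive at $1/2$. Thus $|\hat\pi_k|\le1/2$, and \eqref{eq:foc} gives $\hat\pi_k=\mu_k/(\gamma\sigma^2)+O(\sigma^{-2})$. Substituting in $H_k$, we obtain for large $\sigma$
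\begin{equation}\label{eq:app}
|g_k(\lambda,u)-\lambda(e^u-1)+\beta_k|\le\frac1{2\Delta+1}.
\end{equation}
It remains to bound the $u_k$. By continuity, it suffices to assume that all $|u_k|\le U$ on $[t_0,T]$ and to deduce the bound $U-1$ there.

Fix $j$. For $z_j=0$, equation \eqref{eq:dpe} gives
\[
-\partial_tu_j(z)=\sum_{k\ne j}y_k\Big[g_k\big(\lambda_k(z)+w_{jk},u_k(z^j)\big)-g_k\big(\lambda_k(z),u_k(z)\big)\Big]-g_j\big(\lambda_j(z),u_j(z)\big).
\]
Also $u_k(z^j)-u_k(z)=u_j(z^k)-u_j(z)$.

Let $z$ maximize $u_j(t,z)-\sum_ky_k\log(1+w_{jk})$ among the states with $z_j=0$. Every survivor $k\ne j$ then has $u_k(z^j)\le u_k(z)-\log(1+w_{jk})$. Since $\lambda_k\ge1$,
\[
(\lambda_k+w_{jk})e^{u_k(z^j)}\le\lambda_ke^{u_k(z)}.
\]
Brackets with $w_{jk}=0$ are nonpositive, because $g_k$ increases in $u$. There are at most $\Delta$ others, and by \eqref{eq:app} each is at most $2/(2\Delta+1)$. Hence $-\partial_tu_j(z)\le\Lambda+\beta+1$. The maximum is Lipschitz in $t$ and nonpositive at $T$, and its derivative equals that of a maximizing function almost everywhere. Therefore $u_j\le R+(\Lambda+\beta+1)T=U-1$.

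Now let $z$ minimize $u_j(t,\cdot)$ among these states, with $u_j(z)<0$. Then $u_k(z^j)\ge u_k(z)$ for all survivors $k\ne j$, so by \eqref{eq:app} the brackets sum to at least $-R-1$. Moreover $-g_j\ge0$ by \eqref{eq:gb}. It follows in the same way that $u_j\ge-(R+1)T\ge-(U-1)$.
\end{proof}

\end{document}
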